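# On the Least Dimension of a Master Problem for a Generalized Convex Multiplicative Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konno, Kuno and Yajima write a convex function plus a sum of $p$ products of two positive convex functions as the pointwise minimum of a family of convex functions that is affine in $2p$ parameters. We show that $2p$ cannot be lowered in general, even if the family is tailored to the instance and may err by any prescribed factor. Suppose that the convex term is nonnegative and the factors take values in $[1,\kappa]$. For fixed $p$ and large $\kappa$, the best worst-case error factor with $d$ parameters is of order $\kappa$ if $d<p$, of order $\sqrt\kappa$ if $p\le d<2p$, and equal to 1 if $d\ge 2p$. The lower bounds also hold for monotone outcome space formulations with a continuous cone-convex outcome map. If the family may be concave rather than affine in the parameters, then $p+1$ parameters suffice for an exact reduction, and this is again best possible.

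**Key words.** Global optimization, convex multiplicative function, concave minimization, outcome space, lower bound, Borsuk–Ulam theorem.

## 1. Introduction

We ask how many auxiliary variables are needed to isolate the nonconvexity of the problem

$$
\left|\begin{array}{ll}\text{minimize}& f(x)=g(x)+\sum_{i=1}^p f_i(x)g_i(x)\\ \text{subject to}& x\in X.\end{array}\right.\tag{1.1}
$$

Here $X\subset R^n$ is nonempty, compact and convex, the functions $g,f_i,g_i:R^n\to R$ are convex, and the factors $f_i,g_i$ are positive on $X$.

Konno, Kuno and Yajima [6], extending [5], turned (1.1) into a concave master problem in $2p$ variables. Other methods for products of convex functions use outcome spaces [1, 11], quasiconcave minimization [4] and composite concave programming [13]; see also [7]. These works supply upper bounds on the dimension.

The familiar lower bounds come from curvature. Pirani [12] characterizes the least number of linear forms on which one component of a smooth d.c. decomposition can depend, and bounds it below by the inertia of the Hessian. The reduction of [6], however, uses nonlinear functions of $x$. Moreover, for smooth data the Hessian of $f$ has at most $p$ negative eigenvalues. We know of no earlier result deciding whether the other $p$ variables are needed.

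We prove that they are. Let $\mathcal F(p,\kappa)$ be the class of instances of (1.1), with $n$ arbitrary, such that

$$g\ge0,\qquad 1\le f_i,\,g_i\le\kappa\quad\text{on }X.\tag{1.2}$$

Every instance belongs to such a class after the objective is shifted and scaled. Let $E(p,d,\kappa)$ be the best factor within which every $f$ in the class can be approximated, at all points of $X$, by the lower envelope of an affine $d$-parameter family of convex functions. For fixed $p$ and $\kappa\to\infty$, our main result is

$$
E(p,d,\kappa)=\begin{cases}\Theta(\kappa),&0\le d<p,\\ \Theta(\sqrt\kappa),&p\le d<2p,\\ 1,&d\ge 2p.\end{cases}\tag{1.3}
$$

Thus $2p-1$ variables give the same order of error as $p$ variables, while one more removes the error entirely. For each $p$ and $\kappa$, a single instance with convex quadratic factors gives both lower bounds.

Section 2 defines the reductions and gives the upper bounds. Section 3 proves the lower bounds, for a class that also contains outcome space formulations. Section 4 shows that giving up affine dependence on the auxiliary variables lowers the dimension of an exact concave master problem to $p+1$, and no further. Section 5 treats longer products and linear ratios. All our bounds concern the dimension of formulations that reproduce $f$ throughout $X$. They are not bounds on running time.

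## 2. Reductions of the Problem into $d$ Dimensions

We write $\|\cdot\|$ for the Euclidean norm and $s^\pm=\max\{\pm s,0\}$.

**DEFINITION 2.1.** A *linear reduction* of dimension $d$ consists of continuous maps $\varphi_0:X\to R$ and $\varphi:X\to R^d$ and a nonempty convex set $Y\subset R^d$, such that

$$F(x,y)=\varphi_0(x)+y^t\varphi(x)$$

is convex in $x$ for every $y\in Y$. Put $\hat f(x)=\inf_{y\in Y}F(x,y)$. The reduction is *exact* if $\hat f=f$. For $f>0$ and $\alpha\ge1$, it has *error* $\alpha$ if

$$f\le\hat f\le\alpha f\quad\text{on }X.\tag{2.1}$$

The associated master problem minimizes the concave function $G(y)=\min_{x\in X}F(x,y)$ over $Y$. Condition (2.1) says precisely that its optimal value stays between the true one and $\alpha$ times the true one when $X$ is replaced by any nonempty closed convex subset. The data $\varphi_0,\varphi,Y$ may depend on the instance in any way. Formally, $E(p,d,\kappa)$ is the infimum of those $\alpha$ for which every instance in $\mathcal F(p,\kappa)$ has a linear reduction of dimension $d$ and error $\alpha$.

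The reduction of [6] is

$$
F(x,\zeta,\eta)=g(x)+\tfrac12\sum_{i=1}^p\big[\zeta_if_i(x)^2+\eta_ig_i(x)^2\big],\qquad Y=\{(\zeta,\eta)\ge0\mid \zeta_i\eta_i\ge1\ \forall i\}.\tag{2.2}
$$

It is exact, with the minimum attained at $\zeta_i=1/\eta_i=g_i(x)/f_i(x)$.

Our lower bounds apply to the following wider notion.

**DEFINITION 2.2.** An *outcome representation* of dimension $d$ is a function

$$\hat f(x)=\varphi_0(x)+H(\varphi(x)),$$

where $\varphi_0:X\to R$ and $\varphi:X\to R^d$ are continuous and $H:\varphi(X)\to R$, together with a convex cone $C\subset R\times R^d$ containing $0$. Write $\Psi=(\varphi_0,\varphi)$, and write $a\preceq b$ for $b-a\in C$. We require

$$\Psi((1-\lambda)x+\lambda x')\preceq(1-\lambda)\Psi(x)+\lambda\Psi(x')\qquad(x,x'\in X,\ 0\le\lambda\le1),\tag{2.3}$$

$$(s,w)\preceq(s',w')\ \Longrightarrow\ s+H(w)\le s'+H(w')\qquad(s,s'\in R,\ w,w'\in\varphi(X)).\tag{2.4}$$

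The error is again defined by (2.1).

The function $H$ need not be concave or continuous. The definition includes:

- linear reductions with finite $\hat f$, by taking $H(w)=\inf_{y\in Y}y^tw$ and $C=\{(s,w)\mid s+y^tw\ge0\ \forall y\in Y\}$;
- a convex function plus any nondecreasing function of $d$ convex functions, by taking $C=R_+^{1+d}$;
- a convex function plus any function of $d$ linear forms, by taking $C=R_+\times\{0\}$.

The usual outcome space, $\varphi=(f_1,g_1,\dots,f_p,g_p)$, is of the second kind.

The upper bounds follow from (2.2) and standard identities for products. Note that the dimension can always be increased by adding zero components to $\varphi$.

**THEOREM 2.3.** *Every instance in $\mathcal F(p,\kappa)$ has linear reductions*

*(i) of dimension $0$ and error $\kappa$;*

*(ii) of dimension $p$ and error $\sqrt\kappa$;*

*(iii) of dimension $2p-2m$ and error $1+m\kappa^2/(2p)$, for $m=0,\dots,p$;*

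*(iv) of dimension $p+1$ and exact, provided that $\kappa\le3$ or that all factors are affine.*

*Proof.* For $\rho>0$ let $q_\rho(u,v)=\frac12(\rho u^2+v^2/\rho)$. The function $q_\rho(f_i,g_i)$ is convex on $X$. With $\sigma=\rho u/v$,

$$uv\le q_\rho(u,v)=\tfrac12(\sigma+1/\sigma)\,uv\le\max\{\sigma,1/\sigma\}\,uv.$$

For (i), take $F=g+\sum_iq_1(f_i,g_i)$.

For (ii), take $Y=[0,1]^p$ and

$$F=g+\sum_i\big[(1-y_i)\,q_{\sqrt\kappa}(f_i,g_i)+y_i\,q_{1/\sqrt\kappa}(f_i,g_i)\big].$$

If $u,v\in[1,\kappa]$, one of these two values of $\rho$ puts $\sigma$ in $[1/\sqrt\kappa,\sqrt\kappa]$.

For (iii), use $q_1$ for $m$ products and (2.2) for the others. Then apply $q_1(u,v)-uv=\frac12(u-v)^2\le\kappa^2/2$ and $f\ge p$.

For (iv), take

$$F(x,s,\tau)=g+\sum_i\big[\tfrac14(f_i+g_i)^2-\tfrac12s_i(f_i-g_i)\big]+\tfrac14\tau,\qquad \tau\ge\|s\|^2.$$

The minimum is $f(x)$, attained at $s_i=f_i(x)-g_i(x)$ and $\tau=\|s\|^2$. For affine factors, $F$ is convex in $x$. If $\kappa\le3$, we may add the constraints $|s_i|\le2$. Each bracket is then a convex nondecreasing function of $(f_i,g_i)\in[1,3]^2$, and so is convex in $x$. □

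Near any point, the factors can be rescaled to lie in $[1,3]$, leaving a positive weight on each product. Hence the construction in (iv) always works locally, and a lower bound of $2p$ must compare distant points.

## 3. Lower Bounds for the Master Problem

We use the Borsuk–Ulam theorem [10] in the following form: if $d\le k$, every continuous odd map from the sphere $S^k$ to $R^d$ has a zero. Using it to find points that a continuous map fails to distinguish is standard in the theory of widths [2]. Testing a convex formulation at midpoints is familiar from mixed-integer representability [9].

One application of the theorem gives the threshold $p$ in (1.3). To reach $2p$ we apply it a second time, on a sphere selected by the result of the first application.

### 3.1. TWO LEMMAS

The first lemma is the Borsuk–Ulam theorem for a skeleton of the cube. We include a proof for completeness.

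**LEMMA 3.1.** *Let $0\le d<m$ and let $\theta:[-1,1]^m\to R^d$ be continuous. Then $\theta(z)=\theta(-z)$ for some $z$ with at least $m-d$ coordinates equal to $\pm1$.*

*Proof.* Put $r=m-d$. Let $\tau(z)$ be the $r$th largest of $|z_1|,\dots,|z_m|$, and let

$$v_k(z)=\operatorname{sgn}(z_k)\,(|z_k|-\tau(z))^+.$$

The map $v$ is continuous and odd, and $v(z)$ has at most $r-1$ nonzero coordinates. Let $V$ be an $(r-1)\times m$ Vandermonde matrix with distinct nodes, empty if $r=1$. Then $Vv(z)=0$ implies $v(z)=0$.

Identify the boundary of the cube radially with $S^{m-1}$. On it, the odd map

$$z\mapsto(\theta(z)-\theta(-z),\,Vv(z))\in R^{m-1}$$

has a zero. At that point $v(z)=0$, so $\tau(z)=\max_k|z_k|=1$. □

**LEMMA 3.2.** *Consider an outcome representation of $f>0$ with error $\alpha$. Let $P,Q\in X$ satisfy $\varphi(P)=\varphi(Q)$. Then*

$$f\big(\tfrac12(P+Q)\big)\le\tfrac12\alpha\,[f(P)+f(Q)].\tag{3.1}$$

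*Suppose also that $Q\pm b\in X$, that $\varphi(Q+b)=\varphi(Q-b)$, and that $\varphi_0(Q-b)\le\varphi_0(Q+b)$. Then, for $0\le\lambda\le1$,*

$$f\big((1-\lambda)(Q+b)+\lambda P\big)\le\alpha\,[f(Q+b)+\lambda f(P)].\tag{3.2}$$

*Proof.* By (2.3),

$$\Psi\big(\tfrac12(P+Q)\big)\preceq\big(\tfrac12\varphi_0(P)+\tfrac12\varphi_0(Q),\ \varphi(Q)\big).$$

So (2.4) gives $\hat f(\frac12(P+Q))\le\frac12\hat f(P)+\frac12\hat f(Q)$, and (3.1) follows from (2.1).

Next, $Q$ is the midpoint of $Q\pm b$, so

$$\Psi(Q)\preceq\Psi(Q+b)+(c_1,0),\qquad c_1=\tfrac12[\varphi_0(Q-b)-\varphi_0(Q+b)]\le0.$$

Since $\varphi(P)=\varphi(Q)$,

$$\Psi(P)=\Psi(Q)+(c_2,0),\qquad c_2=\hat f(P)-\hat f(Q)\le\alpha f(P).$$

For $Z=(1-\lambda)(Q+b)+\lambda P$ we therefore have

$$\Psi(Z)\preceq(1-\lambda)\Psi(Q+b)+\lambda\Psi(P)\preceq\Psi(Q+b)+(\lambda(c_1+c_2),0).$$

By (2.4), $\hat f(Z)\le\hat f(Q+b)+\lambda\alpha f(P)$. Now apply (2.1). □

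The hypothesis on $\varphi_0$ can always be met by changing the sign of $b$. We do so below without further comment.

### 3.2. THE MAIN BOUND

Let $K=\kappa-1>0$. Split $x$ into $2p$ blocks $x_k\in R^{2p+1}$ and put $h_k(x)=1+\|x_k\|^2$. The instance

$$
\left|\begin{array}{ll}\text{minimize}& f(x)=\sum_{i=1}^p h_i(x)\,h_{p+i}(x)\\ \text{subject to}& \|x_k\|^2\le K,\quad k=1,\dots,2p,\end{array}\right.\tag{3.3}
$$

belongs to $\mathcal F(p,\kappa)$. We write $k'$ for the index that occurs in the same product as $k$.

**THEOREM 3.3.** *If (3.3) has an outcome representation of dimension $d$ and error $\alpha$, then*

$$\alpha\ge\frac{\kappa}{16}\Big(\frac{p-d}{p}\Big)^{1/2}\qquad\text{if } d<p,\tag{3.4}$$

$$\alpha\ge\frac{\sqrt{\kappa-1}}{300}\Big(\frac{2p-d}{p}\Big)^{1/4}\qquad\text{if } d<2p.\tag{3.5}$$

*Proof.* Fix a unit vector $e\in R^{2p+1}$.

Suppose first that $d<p$. For $z\in[-1,1]^p$ define $x(z)\in X$ by

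$$x_i=\sqrt{Kz_i^+}\,e,\qquad x_{p+i}=\sqrt{Kz_i^-}\,e.$$

Apply Lemma 3.1 to $\varphi(x(z))$, and put $P=x(z)$, $Q=x(-z)$ and $\beta_i=1+K|z_i|$. At least $p-d$ of the $\beta_i$ equal $\kappa$. We have

$$f(P)=f(Q)=\sum_i\beta_i\le\sqrt p\,\|\beta\|,\qquad f\big(\tfrac12(P+Q)\big)=\sum_i\big(1+\tfrac14K|z_i|\big)^2\ge\tfrac1{16}\|\beta\|^2.$$

By (3.1), $\alpha\ge\|\beta\|/(16\sqrt p)$, which gives (3.4).

Now suppose that $d<2p$, and set

$$r=2p-d,\qquad \mu=64\alpha,\qquad \varepsilon=\frac K{768\alpha}.$$

If $\varepsilon<\mu$, then $\alpha>\sqrt K/222$. This implies (3.5), because $r\le2p$. We may thus assume $\varepsilon\ge\mu$.

*Step 1: the first coincidence.* For $z\in[-1,1]^{2p}$ define $x(z)\in X$ by

$$x_k=\sqrt{\varepsilon z_k^+}\,e.\tag{3.6}$$

Lemma 3.1 gives $z$, with at least $r$ coordinates equal to $\pm1$, such that $P=x(z)$ and $Q=x(-z)$ satisfy $\varphi(P)=\varphi(Q)$. With $w=\varepsilon z$,

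$$h_k(P)=1+w_k^+,\qquad h_k(Q)=1+w_k^-.$$

Let $J=\{k\mid |w_k|\ge\mu\}$, so that $\sum_{k\in J}|w_k|\ge r\varepsilon$. Divide $J$ into four classes according to the sign of $w_k$ and whether $k\le p$. Let $S$ be a class maximizing $W=\sum_{k\in S}|w_k|$. Then

$$W\ge\tfrac14r\varepsilon,\qquad\sum_{k\in J}|w_k|\le4W,\qquad|S|\le W/\mu.\tag{3.7}$$

Replacing $z$ by $-z$ if necessary, assume that $w_k>0$ on $S$. Thus $Q_k=0$ for $k\in S$. The set $S'=\{k'\mid k\in S\}$ is disjoint from $S$.

Both $f(P)$ and $f(Q)$ are at most $\frac12\sum_k(1+|w_k|)^2\le2p+\|w\|^2$. Also $\|w\|^2\le2p\mu^2+4\varepsilon W$ by (3.7). Hence

$$f(P),\,f(Q)\le4p\mu^2+4\varepsilon W.\tag{3.8}$$

*Step 2: the second coincidence.* For a unit vector $a$ orthogonal to $e$, let $b(a)$ have the block $\sqrt{K/2}\,a$ at every index of $S'$, and zero blocks elsewhere. Since $\varepsilon\le K/2$, the points $Q\pm b(a)$ lie in $X$.

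The vectors $a$ form a sphere of dimension $2p-1\ge d$. By the Borsuk–Ulam theorem, some $b=b(a)$ satisfies $\varphi(Q+b)=\varphi(Q-b)$.

For $k\in S$, passing from $Q$ to $Q+b$ raises $h_{k'}$ by $K/2$, while its partner $h_k$ remains equal to 1. No other factor changes, so

$$f(Q+b)=f(Q)+\tfrac12K|S|.\tag{3.9}$$

*Step 3: the midpoint.* Let $Z=\frac12(P+Q+b)$ and $k\in S$. Then $Z_k=\frac12P_k$, so $h_k(Z)\ge w_k/4$. The component of $Z_{k'}$ orthogonal to $e$ has squared length $K/8$, so $h_{k'}(Z)\ge K/8$. Distinct indices of $S$ belong to distinct products. Therefore $f(Z)\ge KW/32$.

Apply (3.2) with $\lambda=\frac12$ and use (3.7)–(3.9):

$$\frac{KW}{32}\le\alpha\Big[6p\mu^2+6\varepsilon W+\frac{KW}{2\mu}\Big]=6p\alpha\mu^2+\frac{KW}{128}+\frac{KW}{128}.$$

Thus $KW\le384\,p\alpha\mu^2$. Since $W\ge rK/(3072\alpha)$, we obtain

$$rK^2\le3072\cdot384\cdot64^2\,p\,\alpha^4\le300^4\,p\,\alpha^4,$$

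which is (3.5). □

Theorems 2.3 and 3.3 prove (1.3). For fixed $\delta>0$, the constants in its first line are independent of $p$ when $d\le(1-\delta)p$. Those in its second line are independent of $p$ when $p\le d\le(2-\delta)p$. We have not tried to optimize the numbers 16 and 300.

### 3.3. THE NUMBER OF VARIABLES THAT CAN BE SAVED

Let $D(p,\kappa,\alpha)$ be the least $d$ such that every instance in $\mathcal F(p,\kappa)$ has a linear reduction of dimension $d$ and error $\alpha$.

**COROLLARY 3.4.** *For $\alpha\ge1$ and $\kappa>1$,*

$$2\min\Big\{p,\Big\lfloor\frac{2(\alpha-1)p}{\kappa^2}\Big\rfloor\Big\}\ \le\ 2p-D(p,\kappa,\alpha)\ \le\ \frac{(300\alpha)^4\,p}{(\kappa-1)^2}.$$

*In particular, $D(p,\kappa,\alpha)=2p$ whenever $\kappa>1+(300\alpha)^2\sqrt p$.*

*Proof.* The left inequality is Theorem 2.3(iii), and the right one is (3.5). □

For fixed $\alpha>1$, the possible saving is therefore of order $p/\kappa^2$, up to rounding. It disappears when $\kappa$ reaches the order $\sqrt p$.

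### 3.4. AN EXAMPLE WITH FEW ORIGINAL VARIABLES

Instance (3.3) has $n=2p(2p+1)$. If we allow a larger range for the factors, then $n=O(p)$ is enough, and this order is the smallest possible.

**PROPOSITION 3.5.** *Every instance of (1.1) has an exact linear reduction of dimension $n+1$. On the other hand, for all $p$ and $\alpha\ge1$ there is an instance with $g=0$ and $n=6p$ that has no outcome representation of dimension less than $2p$ and error $\alpha$.*

*Proof.* Let $L>0$ be a common Lipschitz constant of the factors on $X$. For $x,x'\in X$, convexity and positivity give

$$(f_ig_i)\big(\tfrac12(x+x')\big)\le\tfrac12(f_ig_i)(x)+\tfrac12(f_ig_i)(x')-\tfrac14[f_i(x)-f_i(x')][g_i(x)-g_i(x')].$$

The last term, including its sign, is at most $\frac14L^2\|x-x'\|^2$. So $f+pL^2\|x\|^2$ is convex on $X$. The first assertion follows by taking

$$F=f(x)+pL^2(\|x\|^2-2s^tx+\tau),\qquad\tau\ge\|s\|^2.$$

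For the second assertion, put

$$\omega_k=\frac{k\pi}{2p},\quad c=\cos\frac\pi{2p},\quad\lambda=\frac{1-c}2,\quad\varepsilon=\frac{4\alpha}\lambda,\quad M=p(1+\varepsilon)^2.$$

Let $X$ consist of all $(s,u,v)\in[0,\varepsilon]^{2p}\times R^{2p}\times R^{2p}$ with $\|u\|^2+\|v\|^2\le1$. Let $f=\sum_ih_ih_{p+i}$, where

$$h_k=1+s_k+3M\psi_k,\qquad\psi_k=\frac{(\|u\cos\omega_k+v\sin\omega_k\|-c)^+}{1-c}.$$

Suppose that a representation with $d<2p$ and error $\alpha$ exists. Lemma 3.1 gives points $P=(\varepsilon z^+,0,0)$ and $Q=(\varepsilon z^-,0,0)$ with $\varphi(P)=\varphi(Q)$. After a change of sign, $z_j=1$ for some $j$. Note that $f(P),f(Q)\le M$.

The Borsuk–Ulam theorem gives a unit vector $a\in R^{2p}$ such that $b=(0,\,a\cos\omega_{j'},\,a\sin\omega_{j'})$ satisfies $\varphi(Q+b)=\varphi(Q-b)$. At $Q+b$ we have $\psi_{j'}=1$. Every other $\psi_k$ vanishes there, since $|\cos(\omega_k-\omega_{j'})|\le c$. As $h_j(Q)=1$, it follows that $f(Q+b)=f(Q)+3M\le4M$.

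At $Z=(1-\lambda)(Q+b)+\lambda P$ we have $s_j=4\alpha$ and $\psi_{j'}=\frac12$, so $f(Z)\ge6\alpha M$. But (3.2) gives $f(Z)\le5\alpha M$, a contradiction. □

## 4. Reduction into a $(p+1)$-Dimensional Concave Program

The master objective $G$ stays concave if $F$ is only concave in $y$. Define a *concave reduction* of dimension $d$ by a convex set $Y$, an open convex set $U$ with $Y\subset U\subset R^d$, and a function $F:X\times U\to R$. We require that

- $F(\cdot,y)$ is convex for every $y\in Y$;
- $F(x,\cdot)$ is concave on $U$ for every $x\in X$;
- the minimum $\hat f(x)=\min_{y\in Y}F(x,y)$ is attained for every $x\in X$.

Exactness and error are defined as before. In this setting, a substitution in (2.2) removes $p-1$ variables and leaves the form of the convex subproblems unchanged.

**THEOREM 4.1.** *Every instance of (1.1) has an exact concave reduction of dimension $p+1$.*

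*Proof.* Let $U=\{(\zeta,\tau)\in R^p\times R\mid\zeta>0\}$. In (2.2) substitute

$$\eta_i=\tau-\sum_{j\ne i}\frac1{\zeta_j},\qquad Y=\Big\{(\zeta,\tau)\in U\ \Big|\ \tau\ge\sum_{j=1}^p\frac1{\zeta_j}\Big\}.\tag{4.1}$$

Each $\eta_i$ is concave on $U$ and has a nonnegative coefficient in $F$. So $F$ is concave in $(\zeta,\tau)$. On the convex set $Y$ we have $\eta_i\ge1/\zeta_i>0$. Hence $F$ is convex in $x$ and $F\ge f$ there. Equality holds at $\zeta_i=g_i(x)/f_i(x)$ and $\tau=\sum_j1/\zeta_j$. □

**THEOREM 4.2.** *Every exact concave reduction of*

$$f(x)=\sum_{i=1}^p(2+x_i)(2-x_i),\qquad X=[-1,1]^p,$$

*has dimension at least $p+1$.*

*Proof.* We have $f(x)=4p-\|x\|^2$. For $x\in\operatorname{int}X$, choose $y(x)\in Y$ with $F(x,y(x))=f(x)$. The convex function $F(\cdot,y(x))$ lies above $f$ and touches it at $x$. Comparing difference quotients along the segment from $x$ to $x'\in X$ gives

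$$F(x',y(x))\ge f(x)+\nabla f(x)^t(x'-x)=f(x')+\|x-x'\|^2.\tag{4.2}$$

Since $U$ is open, $F(x,\cdot)$ has a supergradient $\gamma(x)$ at $y(x)$. For all $y\in Y$,

$$0\le F(x,y)-f(x)\le\gamma(x)^t(y-y(x)).\tag{4.3}$$

Take $y=y(x')$ with $x'\in\operatorname{int}X$, and use (4.2) with $x$ and $x'$ interchanged. This gives

$$\|x-x'\|^2\le\gamma(x)^t(y(x')-y(x)).\tag{4.4}$$

In particular $\gamma(x)\ne0$. By (4.3), $\nu(x)=-\gamma(x)/\|\gamma(x)\|$ is an outer unit normal of $Y$ at $y(x)$.

Following a device from the approximation of convex bodies [3], put $\xi(x)=y(x)+\nu(x)$. This point lies on the boundary of the convex set $\{y\mid\operatorname{dist}(y,Y)\le1\}$. That boundary is locally a Lipschitz graph, so its Hausdorff dimension is $d-1$.

For $L=1,2,\dots$ let $X_L=\{x\in\operatorname{int}X\mid\|\gamma(x)\|\le L\}$. For $x,x'\in X_L$, inequality (4.4) and its counterpart with $x,x'$ interchanged yield

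$$2\|x-x'\|^2\le L\,(\nu(x)-\nu(x'))^t(y(x)-y(x'))\le\tfrac14L\,\|\xi(x)-\xi(x')\|^2.$$

Thus $X_L$ is a Lipschitz image of a subset of that boundary, and has Hausdorff dimension at most $d-1$. These countably many sets cover $\operatorname{int}X$, so $p\le d-1$. □

This instance has affine factors with values in $[1,3]$. It therefore also shows that Theorem 2.3(iv) is sharp among reductions in which the infimum is attained.

Unlike Theorem 3.3, Theorem 4.2 has no approximate version.

**PROPOSITION 4.3.** *For every $\alpha>1$, every instance with $g\ge0$ has a concave reduction of dimension 2 and error $\alpha$.*

*Proof.* By compactness there is a finite set of vectors $\zeta>0$ such that, for every $x\in X$, one of them satisfies $\zeta_if_i(x)/g_i(x)\in[1/\alpha,\alpha]$ for all $i$. Let $\zeta(s)>0$, $s\in R$, be a smooth curve that passes through these vectors for $s\in[0,1]$. Choose $c>0$ so that all the functions $\zeta_i(s)-cs^2$ and $1/\zeta_i(s)-cs^2$ are concave on $(-1,2)$.

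In (2.2), replace $\zeta_i$ by $\zeta_i(s)+c(\tau-s^2)$ and $\eta_i$ by $1/\zeta_i(s)+c(\tau-s^2)$. Take $U=(-1,2)\times R$ and $Y=\{(s,\tau)\mid0\le s\le1,\ s^2\le\tau\le1\}$. Then $F$ is concave in $(s,\tau)$ on $U$. For $(s,\tau)\in Y$ it is convex in $x$ and at least $f$. Taking $\tau=s^2$ and a suitable $s$ gives $F\le\alpha f$. □

## 5. Some Extensions

Consider first longer products,

$$f(x)=g(x)+\sum_{i=1}^p\prod_{k\in I_i}h_k(x).\tag{5.1}$$

Here $g$ is convex, the $h_k$ are convex and positive on $X$, and $I_1,\dots,I_p$ partition $\{1,\dots,m\}$ into sets with at least two elements. For a single product, the methods of [4, 8] use one variable per factor. Within our classes of formulations, this count is optimal for every pattern of products.

**THEOREM 5.1.** *Every function (5.1) has an exact linear reduction of dimension $m$. For every such partition and every $\alpha\ge1$, there is an instance with $g=0$ and convex quadratic factors that has no outcome representation of dimension less than $m$ and error $\alpha$.*

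*Proof.* As in [8], the first assertion follows from the inequality of arithmetic and geometric means:

$$\prod_{k\in I}h_k=\min\Big\{\frac1{|I|}\sum_{k\in I}y_kh_k^{|I|}\ \Big|\ y>0,\ \prod_{k\in I}y_k\ge1\Big\}.$$

For the second, put

$$\ell=\max_i|I_i|,\qquad\varepsilon=4^{\ell+1}\alpha,\qquad M=p(1+\varepsilon)^\ell,\qquad K=3M.$$

Let $h_k=1+\|x_k\|^2$, where $x_k\in R^{m+1}$ and $\|x_k\|^2\le K$, and fix a unit vector $e\in R^{m+1}$. Suppose that a representation with $d<m$ and error $\alpha$ exists.

Define $x(z)$ by (3.6) for $z\in[-1,1]^m$. Lemma 3.1 gives $P=x(z)$ and $Q=x(-z)$ with $\varphi(P)=\varphi(Q)$ and, after a change of sign, $z_j=1$ for some $j$. We have $f(P),f(Q)\le M$.

Let $I$ be the set of the partition that contains $j$. Choose $j'\in I\setminus\{j\}$, and put

$$T=\prod_{k\in I\setminus\{j,j'\}}h_k(Q)\ge1.$$

The Borsuk–Ulam theorem gives $b$ with $\varphi(Q+b)=\varphi(Q-b)$, whose only nonzero block is $b_{j'}$, orthogonal to $e$ and of squared length $K/2$. Since $h_j(Q)=1$, we have $f(Q+b)=f(Q)+KT/2$.

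At $Z=\frac12(P+Q+b)$ we have $h_j\ge\varepsilon/4$ and $h_{j'}\ge K/8$. Also $h_k(Z)\ge h_k(Q)/4$ for the other $k\in I$. Hence

$$f(Z)\ge\frac{\varepsilon KT}{32\cdot4^{\ell-2}}=2\alpha KT.$$

But (3.2) gives $f(Z)\le\alpha(\frac32M+\frac12KT)\le\alpha KT$, a contradiction. □

The applications considered at the end of [6] need fewer variables than the general problem. Quadratic and bilinear programs have affine factors and are covered by the construction in Theorem 2.3(iv). For a sum of $p$ ratios $u_i/v_i$ of positive affine functions, note that $u/v+cu^2$ has a positive semidefinite Hessian wherever $u,v>0$ and $4cuv\ge1$. So for large $c$,

$$F=g+\sum_{i=1}^p\Big(\frac{u_i}{v_i}+cu_i^2-2cs_iu_i\Big)+c\tau,\qquad\tau\ge\|s\|^2,$$

is an exact linear reduction of dimension $p+1$.

Two questions remain open. We have not determined how the constants in (1.3) depend on $p$ when $d$ is just below $p$ or $2p$. Also, for exact linear reductions and $p\ge2$, we know only that the value of $\kappa$ at which all $2p$ variables become necessary lies between 3 and $O(\sqrt p)$.
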